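# Near-Optimal Bayesian Designs with Almost Linearly Many Experiments for Polynomial Surrogates and Uniform Priors on a Box

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kinetic models are often calibrated with a polynomial surrogate and a uniform prior on a box. We ask how many experiments a good design needs in this setting. The surrogate has $d$ parameters and total degree at most $q+1$. The noise is Gaussian and independent between runs, and designs are non-adaptive and may contain replicates.

For fixed $q$, we prove that any design can be replaced by one with $O(\rho\,\varepsilon^{-2}\log^{q+1}(\rho/\varepsilon\delta))$ distinct experiments, where $\rho\le d+1$ is one plus the effective dimension. The regularized information matrices of the two designs agree within a factor $1\pm\varepsilon$ outside a set of prior probability $\delta$. Linear theory applied to the monomial basis gives order $d^{q+1}$. An example shows that this larger order is necessary when $\delta=0$, and that the exponent $q+1$ of the logarithm cannot be lowered below $q$. The proof rests on a new hypercontractive inequality for the leverage scores of polynomial matrices.

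For surrogates with bounded coefficients we deduce the following. Once $n\ge C_q\,d\log^{q+1}(2d)$, a single design with $n$ runs has an exact expected information gain within $d\,(2\log(q+1)+16)$ nats of the global optimum at every noise level. For finitely many candidate experiments and fixed $q$, a randomized polynomial-time algorithm finds such a design. A loss proportional to $d$ is in general unavoidable for a design chosen without knowing the noise level.

KEY WORDS: Bayesian optimal experimental design; Expected information gain; Polynomial surrogates; Support size; Leverage scores; Hypercontractivity

## 1. INTRODUCTION

When experiments are expensive, one must decide how many different conditions are worth running, often before the noise level is known. Bisetti, Kim, Knio, Long and Tempone [6] met both issues while designing shock-tube experiments for two Arrhenius parameters, with a uniform prior on a box and a polynomial surrogate. They found that a few well-chosen runs were enough, and that the best pair of runs changed with the noise level. They built longer designs one run at a time, noting that this generally misses the global optimum. Detailed mechanisms have hundreds of uncertain parameters, so it matters how these findings scale with the number $d$ of parameters.

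For linear models the answer is known. Any information matrix can be reproduced within a factor $1\pm\varepsilon$ by $O(d/\varepsilon^2)$ experiments [5, 10], and near-optimal designs of this size can be computed [2]. In a nonlinear model, one design must serve all parameter values at once. Although $2d+1$ experiments identify an analytic model from noise-free data [22], Bayesian D-optimal designs [9] can have arbitrarily many support points [8]. For a surrogate of degree $q+1$, the best general bound known to us is $O(d^{q+1}/\varepsilon^2)$, obtained by applying [5, 10] to the monomial coefficients. Instance-specific sparsification [4] cannot improve this order if the approximation must hold at every parameter value (Section 4.1).

Guarantees for the expected information gain itself are also limited. The Laplace formulas of [16, 17] are small-noise asymptotics for a fixed design. Greedy selection secures a fraction $1-1/e$ of the optimum [19], which permits a loss that grows without bound as the noise decreases. The certified designs of [11] have losses controlled by how far the model is from being linear and Gaussian.

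The new result of this paper is that discarding a set of parameters of small prior probability reduces $d^{q+1}$ to $d$ times a power of a logarithm (Theorem 4). No identifiability or conditioning assumption is needed. It follows that one design of this size is globally optimal up to $O(\log(q+2))$ nats per parameter at all noise levels (Theorem 6).

The main tool is Theorem 3. Leverage scores are rational functions whose degree grows with $d$. Nevertheless, taken together, they obey the same moment bounds as squares of polynomials of degree $q$. The sampling step that uses this inequality follows [23, 1].

Section 2 fixes the setting and proves the theorems. Section 3 gives the algorithm. Section 4 presents examples that limit possible improvements, and Section 5 concludes.

## 2. INFORMATION GAIN OF DESIGNS WITH FEW EXPERIMENTS

### 2.1. Data, model and designs

A run at the condition $\xi\in\mathcal X$ returns the scalar or vector
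$$y=g(\theta,\xi)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2\,\mathrm{Id}),$$
with independent noise in different runs. The following assumptions hold throughout.

* The prior of $\theta$ is uniform on $[-1,1]^d$. Any box reduces to this one by rescaling.
* Each component of $g(\cdot,\xi)$ is a polynomial of total degree at most $q+1$, with coefficients bounded uniformly in $\xi$. The size of this bound enters none of the results.

The set $\mathcal X$ is arbitrary. We write $C$ for absolute constants, $C_q$ for constants depending only on $q$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

A *design* $w$ is a finitely supported probability measure on $\mathcal X$. It is an *$n$-run design* if every $nw_\xi$ is an integer. For $s>0$, its expected information gain is the mutual information
$$I_s(w)=I\Big(\theta;\ \big(\sqrt{sw_\xi}\,g(\theta,\xi)+Z_\xi\big)_\xi\Big),$$
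where the $Z_\xi$ are independent standard Gaussians. Averages of replicates are sufficient statistics, so the gain of an $n$-run design is $I_s(w)$ with $s=n/\sigma^2$.

The information matrix and the Laplace criterion are
$$M_w(\theta)=\sum_\xi w_\xi\,\nabla g(\theta,\xi)^\top\nabla g(\theta,\xi),\qquad L_s(w)=\tfrac12\,\mathbb E\log\det(\mathrm{Id}+sM_w(\theta)).$$
This regularized form of the criterion of [16] is close to the one used in [25]. Let $r\le d$ be the largest rank of any $M_w(\theta)$. By monotone convergence, the limit
$$\Phi(w)=\lim_{s\to\infty}\big[L_s(w)-\tfrac r2\log s\big]\in[-\infty,\infty)$$
exists. It is half the expected logarithm of the product of the $r$ largest eigenvalues of $M_w$. For $r=d$ this is the Bayesian D-criterion.

For $\lambda\ge0$, the leverage score of the condition $\xi$ is
$$\tau_\xi(\theta)=w_\xi\operatorname{tr}\big[\nabla g(\theta,\xi)\,(\lambda\,\mathrm{Id}+M_w(\theta))^{+}\,\nabla g(\theta,\xi)^\top\big],$$
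where $+$ denotes the pseudoinverse. The *effective dimension* is $d_\lambda(w)=\sum_\xi\mathbb E\tau_\xi\le r$.

### 2.2. Results used from the literature

**Theorem 1** ([24, Theorem 7.7.1], applied to both signs)
Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le c$ and $\sum\mathbb EX_i^2\preceq V$. Put $v=\|V\|$. For $t\ge\sqrt v+c/3$,
$$\mathbb P\Big(\big\|\textstyle\sum X_i\big\|\ge t\Big)\le 8\,\dfrac{\operatorname{tr}V}{v}\exp\Big(-\dfrac{t^2}{2v+2ct/3}\Big).$$

**Theorem 2** ([18])
Let $P\ne0$ be a polynomial of degree at most $k$, and let $\theta$ be uniform on a convex body. There is $\mu>0$ such that, for $t>1$,
$$\mathbb P\big(|P(\theta)|>(Ct)^k\mu\big)\le e^{-t},\qquad \mathbb P\big(|P(\theta)|<(Ct)^{-k}\mu\big)\le 1/t .$$
In particular, the standard deviation of $\log|P(\theta)|$ is at most $Ck$.

We also use the identity of [13]. For a bounded random vector $F$ and $Y_t=\sqrt t\,F+Z$, put
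$$\Psi(t)=I(F;Y_t),\qquad \operatorname{mmse}(t)=\mathbb E|F-\mathbb E[F|Y_t]|^2 .$$
Then
$$\Psi'(t)=\tfrac12\operatorname{mmse}(t).\tag{1}$$

### 2.3. Hypercontractivity of leverage scores

Fix $p\ge1$, put $\kappa=1/(20p)$, and define
$$e_{\pm1}=\frac{(1,\pm\sqrt\kappa)^\top}{\sqrt{1+\kappa}},\qquad S=\frac{\operatorname{diag}(1,\kappa)}{1+\kappa}.$$
For $x$ uniform on $\{\pm1\}^b$, let $e_x$ be the unit vector $e_{x_1}\otimes\dots\otimes e_{x_b}$.

**Lemma 1**
Let $t:\{\pm1\}^b\to[0,\infty)$. If a symmetric matrix $R$ satisfies $R\succeq t(x)e_xe_x^\top$ for all $x$, then $\|t\|_p\le\operatorname{tr}(S^{\otimes b}R)$.

*Proof*
First let $b=1$. By scaling and symmetry, assume $t(\pm1)=1\pm z$ with $0\le z\le1$. The matrix $S^{1/2}RS^{1/2}$ dominates both of
$$P_\pm=\frac{1\pm z}{(1+\kappa)^2}\begin{pmatrix}1&\pm\kappa\\ \pm\kappa&\kappa^2\end{pmatrix}.$$
As in Helstrom's bound [15], use $P_+$ on the positive eigenspace of $P_+-P_-$ and $P_-$ on its orthogonal complement. With $a=2\kappa/(1+\kappa)^2$, this gives
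$$\operatorname{tr}(SR)\ge\tfrac12\operatorname{tr}\big(P_++P_-+|P_+-P_-|\big)=1-a+\sqrt{a^2+(1-2a)z^2}.$$
Put $y=\|t\|_p-1\in[0,z]$. It suffices to show that $2a(y+z^2)\le z^2-y^2$.

Since $(1-z)/(1+z)\le e^{-2z}$, Bernoulli's inequality gives
$$1+y\le(1+z)\Big(1-\frac{1-e^{-2pz}}{2p}\Big),\qquad\text{so}\qquad z-y\ge\frac{1-e^{-2pz}}{2p}\ge\frac z{1+2pz}.$$
Hence
$$z^2-y^2\ge \frac{z^2}{1+2pz},\qquad y+z^2\le\frac{5pz^2}{1+2pz}.$$
The case $b=1$ follows because $10ap\le20\kappa p=1$.

For the induction step we may assume $R\succ0$. If $U$ has full column rank and $W\succeq0$, then $UWU^\top\preceq R$ holds exactly when $W\preceq(U^\top R^{-1}U)^{-1}$. Take $U_\pm=e_{\pm1}\otimes\mathrm{Id}$ and $R_\pm=(U_\pm^\top R^{-1}U_\pm)^{-1}$. The two directions of the equivalence give
$$R_\pm\succeq t(\pm1,x')\,e_{x'}e_{x'}^\top\quad\text{for all }x',\qquad R\succeq e_{\pm1}e_{\pm1}^\top\otimes R_\pm .$$
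By induction, $\bar t(\pm1):=\operatorname{tr}(S^{\otimes(b-1)}R_\pm)\ge\|t(\pm1,\cdot)\|_p$. The partial trace $R'$ of $R$ against $S^{\otimes(b-1)}$ dominates $\bar t(\pm1)e_{\pm1}e_{\pm1}^\top$. The case $b=1$ now yields
$$\operatorname{tr}(S^{\otimes b}R)=\operatorname{tr}(SR')\ge\|\bar t\|_p\ge\|t\|_p.\qquad\square$$

**Theorem 3**
Let $A(\theta)$ be an $N\times d$ matrix of polynomials of degree at most $q$, with $\theta$ uniform on a box. For $\lambda\ge0$, put $H=A(\lambda\,\mathrm{Id}+A^\top A)^+A^\top$. Then, for every $p\ge1$,
$$\sum_{i=1}^N\|H_{ii}\|_p\le8(q+1)(20p)^q\sum_{i=1}^N\mathbb E H_{ii}.\tag{2}$$

*Proof*
We construct one operator that dominates $H$ at all points, apply Lemma 1 to it, and bound its trace by counting dimensions.

*Reduction.* The case $\lambda=0$ is the limit $\lambda\downarrow0$, so by scaling we take $\lambda=1$. Then $H=f(AA^\top)$ with $f(t)=t/(1+t)$, and $H$ is bounded and continuous in $\theta$. Write $\theta_j=\sum_{l\ge1}2^{-l}x_{jl}$ with independent signs and truncate the sums. By bounded convergence, it suffices to treat a matrix $A(x)$ of degree at most $q$ on $\{\pm1\}^b$.

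*A dominating operator.* For $\alpha\subset\{1,\dots,b\}$, let $x^\alpha=\prod_{j\in\alpha}x_j$. Identify a function $h$ on the cube with its coordinate vector in the basis $\kappa^{|\alpha|/2}x^\alpha$. Then
$$h(x)=(1+\kappa)^{b/2}\langle h,e_x\rangle.$$
Let $\mathcal M$ be the matrix, in these coordinates, of the map $h\mapsto A^\top h$ on $\mathbb R^N$-valued functions. Evaluation at $x$ gives $(e_x\otimes\mathrm{Id})^\top\mathcal M=A(x)^\top(e_x\otimes\mathrm{Id})^\top$. Hence $\mathcal M^\top\mathcal M\succeq e_xe_x^\top\otimes A(x)A(x)^\top$. Since $f$ is operator monotone and $f(0)=0$,
$$f(\mathcal M^\top\mathcal M)\succeq e_xe_x^\top\otimes H(x)\qquad\text{for all }x.$$
Applying Lemma 1 to each of the $N$ diagonal blocks gives
$$\sum_i\|H_{ii}\|_p\le\operatorname{tr}\big[(S^{\otimes b}\otimes\mathrm{Id})f(\mathcal M^\top\mathcal M)\big].\tag{3}$$

Let $V_k$ be the space of functions of degree at most $k$, with dimension $v_k$ and coordinate projection $E_k$. Then $S^{\otimes b}=\sum_{k\ge0}\omega_kE_k$ with $\omega_k=(1-\kappa)\kappa^k(1+\kappa)^{-b}$. Taking the trace, and then shifting the index, gives
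$$\sum_k\omega_kv_k=1,\qquad\sum_k\omega_kv_{k+q}\le\kappa^{-q}.\tag{4}$$

For a real or complex matrix $B$ with singular values $c_j$, put
$$\nu(B)=\sum_j\min(1,c_j^2)=\min_{B'}\big\{\operatorname{rank}B'+\|B-B'\|_F^2\big\}.$$
Let $\mathcal M_k:V_k^N\to V_{k+q}^d$ be the restriction of $\mathcal M$. Jensen's inequality in an eigenbasis of $\mathcal M_k^\top\mathcal M_k$ gives
$$\operatorname{tr}\big[(E_k\otimes\mathrm{Id})f(\mathcal M^\top\mathcal M)\big]\le\operatorname{tr}f(\mathcal M_k^\top\mathcal M_k)\le\nu(\mathcal M_k).\tag{5}$$

*Change of basis.* Let $B$ be the matrix of the same restricted map in the $L^2$-orthonormal basis $x^\alpha$. Write $B=\sum_{|j|\le q}B_j$, where $B_j$ raises $|\alpha|$ by $j$. Then $\mathcal M_k=\sum_j\kappa^{-j/2}B_j$.

For a $(2q+1)$-th root of unity $\zeta$, the matrix $B(\zeta)=\sum_j\zeta^jB_j$ is $B$ multiplied on both sides by diagonal unitary matrices. Moreover,
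$$\mathcal M_k=\frac1{2q+1}\sum_\zeta\gamma_\zeta B(\zeta),\qquad\gamma_\zeta=\sum_{|j|\le q}\kappa^{-j/2}\zeta^{-j},\qquad|\gamma_\zeta|^2\le2\kappa^{-q}.$$
Insert into this average the splitting that attains $\nu(\kappa^{-q/2}B)$. The rank grows by a factor of at most $2q+1$, and the squared remainder by a factor of at most $2$. Thus
$$\nu(\mathcal M_k)\le2(q+1)\,\nu(\kappa^{-q/2}B).\tag{6}$$

*Dimension count.* Take a singular system $A^\top h_j=c_ju_j$ of $B$ with $c_j>0$. The families $h_j\in V_k^N$ and $u_j\in V_{k+q}^d$ are orthonormal in $L^2$. By Bessel's inequality, at every $x$,
$$\sum_j h_j(x)h_j(x)^\top\preceq v_k\,\mathrm{Id},\qquad \sum_j u_j(x)u_j(x)^\top\preceq v_{k+q}\,\mathrm{Id}.$$
Therefore $W(x)=\sum_j\min(1,\kappa^{-q}c_j^2)\,u_j(x)u_j(x)^\top$ satisfies both $W\preceq v_{k+q}\,\mathrm{Id}$ and $W\preceq\kappa^{-q}v_kA^\top A$. Computing $\operatorname{tr}W(x)$ in an eigenbasis of $A(x)^\top A(x)$ gives
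$$\nu(\kappa^{-q/2}B)=\mathbb E\operatorname{tr}W\le(v_{k+q}+\kappa^{-q}v_k)\,\mathbb E\,\nu(A)\le2(v_{k+q}+\kappa^{-q}v_k)\,\mathbb E\operatorname{tr}H .$$
Combining this with (3)–(6) proves (2). $\square$

**Remark 1**
For a single polynomial and $\lambda\to\infty$, (2) is Bonami's inequality [7] up to the constant. The power $p^q$ is therefore optimal. By the central limit theorem, (2) also holds for Gaussian $\theta$, and so does Theorem 4 below.

### 2.4. Designs with few experiments

**Theorem 4**
Under the assumptions of Section 2.1, let $w$ be any design, $\lambda\ge0$, $\varepsilon,\delta\in(0,\frac12]$ and $\rho\ge1+d_\lambda(w)$. There is a design $w'$ with at most
$$C_q\,\rho\,\varepsilon^{-2}\log^{q+1}\frac{\rho}{\varepsilon\delta}$$
support points such that
$$(1-\varepsilon)(\lambda\,\mathrm{Id}+M_w(\theta))\preceq\lambda\,\mathrm{Id}+M_{w'}(\theta)\preceq(1+\varepsilon)(\lambda\,\mathrm{Id}+M_w(\theta))\tag{7}$$
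for all $\theta$ outside a set of prior probability at most $\delta$.

*Proof*
Draw $\theta_1,\dots,\theta_m$ from the prior, with $m\ge3$ chosen below. On the support of $w$, set
$$u_\xi=w_\xi+\max_{j}\tau_\xi(\theta_j),\qquad \pi_\xi=\min(1,Ku_\xi),\qquad K=320\,\varepsilon^{-2}\log(160\rho/\delta).$$
Let $\chi_\xi$ be independent Bernoulli variables with means $\pi_\xi$. Put $\tilde w_\xi=\chi_\xi w_\xi/\pi_\xi$, $\;z=\sum\tilde w_\xi$ and $w'=\tilde w/z$.

Apply Theorem 3 to the matrix obtained by stacking the Jacobians $\sqrt{w_\xi}\,\nabla g(\theta,\xi)$. Each $\tau_\xi$ is the sum of the $H_{ii}$ in its block. Also $\mathbb E\max_j\tau_\xi(\theta_j)\le m^{1/p}\|\tau_\xi\|_p$. Taking $p=\log m$ gives
$$\mathbb E\sum_\xi u_\xi\le\Gamma_m:=8e(q+1)(20\log m)^q\rho .\tag{8}$$

Draw a further independent $\theta$, and call $\xi$ *bad* if $\tau_\xi(\theta)>u_\xi$. In that case $\theta$ is the strict maximizer of $\tau_\xi$ among the $m+1$ draws. By exchangeability and (8),
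$$\mathbb E\sum_{\xi\text{ bad}}\tau_\xi(\theta)\le\frac{\Gamma_{m+1}}{m+1}.\tag{9}$$

Let $Q$ be the square root of $(\lambda\,\mathrm{Id}+M_w(\theta))^+$, and put $B_\xi=w_\xi Q\nabla g(\theta,\xi)^\top\nabla g(\theta,\xi)Q$. Then $\operatorname{tr}B_\xi=\tau_\xi(\theta)$ and $\sum B_\xi\preceq\mathrm{Id}$. The relative error of $\tilde w$ is
$$Y=\sum_\xi(\chi_\xi/\pi_\xi-1)B_\xi.$$
By (9), the sum of the bad terms has expected norm at most $2\Gamma_{m+1}/(m+1)$.

Conditionally on all parameter draws, the other terms are independent and centered, with norms at most $1/K$. Their total variance is dominated by $V=(\sum B_\xi+ee^\top)/K$ for any unit vector $e$, and $1/K\le\|V\|\le2/K$. Theorem 1 with $t=\varepsilon/8$, together with Markov's inequality for the bad terms, gives
$$\mathbb P(\|Y\|>\varepsilon/4)\le8\rho\,e^{-K\varepsilon^2/320}+\frac{16\,\Gamma_{m+1}}{\varepsilon(m+1)}\le\frac\delta{10}$$
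for $m=\lceil C_q(\rho/\varepsilon\delta)^2\rceil$. Furthermore, $z$ has mean $1$ and variance at most $1/K$.

By the inequalities of Markov and Chebyshev, the following hold together with probability at least $7/10$:

* the prior probability of $\{\theta:\|Y\|>\varepsilon/4\}$ is at most $\delta$;
* $|z-1|\le\varepsilon/4$;
* at most $10K\Gamma_m$ conditions are kept.

The first two give (7), with the factors $(1\mp\varepsilon/4)/(1\pm\varepsilon/4)$. The third gives the support bound. $\square$

**Remark 2**
With $\lambda=1/s$, the count depends on the effective dimension at the given noise level and not on $d$. For a fixed design, this dimension falls as the noise grows. This agrees qualitatively with the preference for replication at high noise reported in [6].

**Corollary 1**
For every design $w$, every $\varepsilon\in(0,\frac12]$ and every $n\ge C_q\,d\,\varepsilon^{-3}\log^{q+1}(d/\varepsilon)$, there is an $n$-run design $w_n$ with
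$$L_s(w_n)\ge L_s(w)-\varepsilon d\quad\text{for all }s>0,\qquad\Phi(w_n)\ge\Phi(w)-\varepsilon d .$$

*Proof*
Apply Theorem 4 with $\lambda=0$, $\rho=d+1$, accuracy $\varepsilon/4$ and $\delta=(c\varepsilon/(q+1))^2$, where $c$ is a small absolute constant. The resulting $w'$ has $k\le\varepsilon n/4$ support points. As in [21], assign $\lceil(n-k)w'_\xi\rceil$ runs to $\xi$, and place any remaining runs arbitrarily. Then $M_{w_n}\succeq(1-\varepsilon/4)^2M_w$ outside a set $\Omega$ of probability at most $\delta$.

Fix $s$ and let
$$X=\tfrac12\log\det(\mathrm{Id}+sM_{w_n})-\tfrac12\log\det(\mathrm{Id}+sM_w).$$
Outside $\Omega$ we have $X\ge-\varepsilon d/2$, so a median $\mu$ of $X$ obeys the same bound. Both determinants are polynomials of degree at most $2qd$. Theorem 2 therefore gives $\|X-\mu\|_2\le Cqd$, and
$$\mathbb EX\ge-\varepsilon d/2-\mathbb E\big[|X-\mu|\mathbf 1_\Omega\big]\ge-\varepsilon d/2-Cqd\sqrt\delta\ge-\varepsilon d .$$
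The claim for $\Phi$ follows as $s\to\infty$. $\square$

### 2.5. Exact information gain

To pass from $L_s$ to $I_s$, we need an error bound that is linear in $d$ and uniform over designs and noise levels. The next theorem is an information analogue of the covering estimates for polynomial images in [26]. Its upper bound uses a van Trees argument [12], and compresses a projection to reproducing kernels in the manner of [3].

**Theorem 5**
Let $G$ be a polynomial map of degree at most $D$, where $D\ge1$. Let $\theta$ be uniform on $[-1,1]^d$, and put $L=\frac12\mathbb E\log\det(\mathrm{Id}+\nabla G^\top\nabla G)$. Then
$$L-d(\log D+3)\le I(\theta;G(\theta)+Z)\le L+d(\log D+12).$$

*Proof*
*Lower bound.* Put $F=(\theta,G(\theta))$ and $J=\nabla F$, and use the notation of (1). Let $\theta'$ be a conditionally independent copy of $\theta$ given $Y_t$. Then $\mathbb E|F(\theta)-F(\theta')|^2=2\operatorname{mmse}(t)$.

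Let $\Gamma$ be an independent matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries. Let $\psi$ be the centered Gaussian density on $\mathbb R^d$ with covariance $(2\operatorname{mmse}(t)/d)\,\mathrm{Id}$. By the area formula and Bézout's bound on nondegenerate solutions, the function
$$\theta\mapsto D^{-d}\,|\det\Gamma J(\theta)|\;\psi\big(\Gamma F(\theta)-\Gamma F(\theta')\big)$$
has integral at most $1$. Its expected negative logarithm therefore bounds the conditional entropy:
$$h(\theta|\theta')\le d\log D-\mathbb E\log|\det\Gamma J|+\frac d2\log\frac{4\pi e\operatorname{mmse}(t)}d .$$
Rotation invariance and $\mathbb E\log\chi_k^2\ge\log k-2$ give
$$\mathbb E\log|\det\Gamma J|=L+\tfrac12\sum_{k=1}^d\mathbb E\log(\chi_k^2/d)\ge L-\tfrac32d.$$
Also $\Psi(t)\ge I(\theta;\theta')=d\log2-h(\theta|\theta')$. Hence $u(t)=L+\frac d2\log t-\Psi(t)$ satisfies
$$u(t)\le d(\log D+2.6)+\frac d2\log\frac{t\operatorname{mmse}(t)}d,\qquad u'(t)=\frac{d-t\operatorname{mmse}(t)}{2t}.$$
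Thus $u'<0$ wherever $u>d(\log D+2.6)$. Since $u\to-\infty$ as $t\to0$, the function $u$ never exceeds this level. The lower bound now follows from $\Psi(1)\le I(\theta;G+Z)+\frac d2\log\frac43$.

*Upper bound: reduction to a torus.* By Archimedes' theorem we may write $\theta_j=R_j\cos\varphi_j$, with uniform angles $\varphi_j$ and $R_j=(1-U_j^2)^{1/2}$. Here the $U_j$ are uniform on $[-1,1]$, and all the $\varphi_j$ and $U_j$ are independent. Direct computation gives $I(\theta_j;R_j)=1-\log(\pi/2)<1$. Hence
$$I(\theta;G+Z)\le d+I(\varphi;G+Z\mid R).$$
Fix $R$ and redefine
$$F(\varphi)=(\cos\varphi_1,\sin\varphi_1,\dots,\cos\varphi_d,\sin\varphi_d,G(\theta)),\qquad J=\nabla_\varphi F.$$
Let $L_R=\frac12\mathbb E_\varphi\log\det J^\top J$. Since $|\partial\theta_j/\partial\varphi_j|\le1$, we have $\mathbb EL_R\le L$. It suffices to prove $\Psi(1)\le L_R+d(\log D+11)$ for this $F$.

*Counting frequencies.* Fix $\eta\in(0,1]$ and $k=d+\lceil dD/\eta\rceil\le3dD/\eta$. Let $\Lambda_k$ be the set of $l\in\mathbb Z^d$ with $|l|_1\le k$, and let $\beta^2$ be the mean of $l_1^2$ over $\Lambda_k$. We claim that
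$$|\Lambda_{k-D}|\ge(1-\eta)|\Lambda_k|,\qquad\beta\le6D/\eta.\tag{10}$$
Write each $l_j$ as $a_j$ or $-a_j-1$, with $a_j\ge0$. For a fixed sign pattern, $a$ ranges over the $\binom{k'+d}d$ points with $\sum a_j\le k'$, where $dD/\eta\le k'\le k$. Lowering $k'$ by $D$ multiplies this count by $\prod_{i=1}^d(1-\frac D{k'+i})\ge1-\eta$. The mean of $(a_1+1)(a_1+2)$ over these points is
$$\frac{2(k'+d+1)(k'+d+2)}{(d+1)(d+2)}\le2(1+k/d)^2\le\frac{32D^2}{\eta^2}.$$
This proves (10).

*A smooth approximate tangent projection.* Let $\mathcal T_k$ be the space of real trigonometric polynomials with spectrum in $\Lambda_k$, with the $L^2$ inner product of the uniform probability measure. Let $K_\varphi\in\mathcal T_k$ be the unit vector with $\langle h,K_\varphi\rangle=|\Lambda_k|^{-1/2}h(\varphi)$. By the symmetries of $\Lambda_k$, its derivatives $\partial_jK_\varphi$ in $\varphi$ are mutually orthogonal, with norm $\beta$.

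The space $\{Jh:h\in\mathcal T_{k-D}^d\}$ consists of vector functions with components in $\mathcal T_k$. Its dimension is $d|\Lambda_{k-D}|$, because $J$ is injective at every point. Let $\Pi$ be the orthogonal projection onto it, and let $(h_i)$ be an orthonormal basis. With the isometry $U_\varphi c=K_\varphi c$, define
$$T(\varphi)=U_\varphi^*\Pi U_\varphi=|\Lambda_k|^{-1}\sum_ih_i(\varphi)h_i(\varphi)^\top .$$
Then $0\preceq T\preceq\mathrm{Id}$, the range of $T$ lies in that of $J$, and $\mathbb E\operatorname{tr}T\ge(1-\eta)d$ by (10). Bessel's inequality gives
$$\sum_j\|\partial_jT\|_F^2\le4\sum_j\|(\partial_jU_\varphi)^*\Pi U_\varphi\|_F^2\le4\beta^2\operatorname{tr}T.\tag{11}$$

*The estimation error.* Let row $j$ of the matrix $Q(\varphi)$ be $(-\sin\varphi_j,\cos\varphi_j)$ in the $j$-th coordinate pair and zero elsewhere. Then $QJ=\mathrm{Id}$, so $X=QT$ satisfies $JX=T$. Regard the columns $X^a$ as vector fields on the torus. Two integrations by parts and (11) give
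$$\sum_a\mathbb E(\operatorname{div}X^a)^2\le\sum_j\mathbb E\|\partial_jX\|_F^2\le(1+2\beta)^2\,\mathbb E\operatorname{tr}T.$$
Let $p$ be the joint density of $(\varphi,Y_t)$, and put
$$W_a=\operatorname{div}_\varphi(pX^a)/p=\operatorname{div}X^a+\sqrt t\,(TZ)_a.$$
Integration by parts gives $\mathbb E\langle\mathbb E[F|Y_t]-F,W\rangle=\mathbb E\operatorname{tr}T$. Moreover, $\mathbb E|W|^2\le(t+(1+2\beta)^2)\,\mathbb E\operatorname{tr}T$. By the Cauchy–Schwarz inequality,
$$\operatorname{mmse}(t)\ge\frac{(1-\eta)d}{t+169D^2/\eta^2}.$$
For $t\ge D^2$ choose $\eta=(D^2/t)^{1/3}$, and for smaller $t$ use $\operatorname{mmse}\ge0$. This yields
$$d-t\operatorname{mmse}(t)\le d\min\{1,\,170(D^2/t)^{1/3}\}.\tag{12}$$

*Integration.* Jensen's inequality gives the bound of [14],
$$\Psi(t)\le-\mathbb E_\varphi\log\mathbb E_{\varphi'}e^{-t|F(\varphi)-F(\varphi')|^2/2},$$
where $\varphi'$ is an independent copy of $\varphi$. Since $F$ is a smooth embedding of the torus, Laplace's method applies uniformly in $\varphi$. It shows that
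$$\limsup_{t\to\infty}\big[\Psi(t)-\tfrac d2\log t\big]\le L_R+\tfrac d2\log2\pi.$$
Integrating (1) from $1$ to $\infty$ and using (12), we obtain
$$\Psi(1)\le L_R+\tfrac d2\log2\pi+d\log D+\tfrac{3d}2(1+\log170)\le L_R+d(\log D+11).\qquad\square$$

### 2.6. One design for all noise levels

**Theorem 6**
Under the assumptions of Section 2.1, for every $n\ge C_q\,d\log^{q+1}(2d)$ there is an $n$-run design $w_n$ such that
$$I_s(w_n)\ge\sup_vI_s(v)-d\,\big(2\log(q+1)+16\big)\qquad\text{for all }s>0.\tag{13}$$
The supremum is over all designs, including all $n$-run designs.

*Proof*
The value $\Phi^*=\sup\Phi$ is finite, by the bound on the coefficients and by Theorem 2. Choose $w$ with
$$\Phi(w)\ge\Phi^*-0.45\,d.\tag{14}$$
Corollary 1 with $\varepsilon=1/5$ gives $w_n$ with $\Phi(w_n)\ge\Phi^*-0.65\,d$.

For any design $v$, put $\bar v=(v+w_n)/2$. Then
$$L_s(v)-L_s(w_n)\le L_{2s}(\bar v)-L_s(w_n).$$
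With $f(t)=t/(1+t)$, the derivative of the right side in $s$ is
$$\frac1{2s}\,\mathbb E\big[\operatorname{tr}f(sM_v+sM_{w_n})-\operatorname{tr}f(sM_{w_n})\big]\ge0.$$
The right side is therefore at most its limit as $s\to\infty$, which is
$$\tfrac r2\log2+\Phi(\bar v)-\Phi(w_n)\le d.$$
Applying Theorem 5 to both designs, with $G=(\sqrt{sv_\xi}\,g(\cdot,\xi))_\xi$ and its analogue for $w_n$, and with $D=q+1$, gives (13). $\square$

**Remark 3**
The optimal gain grows like $\frac r2\log s$, while the loss in (13) stays bounded. The bound is uninformative when the optimal gain is smaller than the stated loss.

## 3. NUMERICAL METHODS

Suppose that $\mathcal X$ has $N$ elements, and let $w^0$ be the uniform design. Algorithm 1 constructs the design of Theorem 6. It uses only Jacobians at prior samples, and needs neither posterior samples nor the noise level.

**Algorithm 1** Construction of an $n$-run design (all leverage scores use $\lambda=0$)

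1. Maximize $v\mapsto\Phi((v+w^0)/2)$ over the simplex by $10^4N^2$ steps of averaged projected stochastic gradient ascent. Set $w=(v+w^0)/2$.
2. Draw $m=\lceil C_qd^2\rceil$ prior samples and set $u_\xi=w_\xi+\max_j\tau_\xi(\theta_j)$.
3. Keep each $\xi$ independently with probability $\pi_\xi=\min(1,Ku_\xi)$. Give it weight $w_\xi/\pi_\xi$ and normalize.
4. Round the weights to $n$ runs.

Steps 2–4 use the parameters and the rounding rule of Corollary 1 with $\varepsilon=1/5$.

**Proposition 1**
For $n$ as in Theorem 6, the output of Algorithm 1 satisfies (13) with probability at least $3/5$. For fixed $q$, the number of Jacobian evaluations and exact arithmetic operations is polynomial in $N$, $d$ and the length of one observation.

*Proof*
For almost every $\theta$, all the matrices $M_{(v+w^0)/2}(\theta)$ have the same range, of dimension $r$. The objective in step 1 is therefore concave. Its maximum is at least $\Phi^*-\frac r2\log2$, because $M_{(v+w^0)/2}\succeq M_v/2$.

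One prior sample gives the unbiased gradient $(\tau_\xi(\theta)/4w_\xi)_\xi$. Its Euclidean norm is at most $dN/2$, since $w_\xi\ge1/(2N)$ and $\sum\tau_\xi\le d$. With the standard constant step size, the expected optimality gap after $t$ steps is at most the diameter of the domain times the gradient bound, divided by $\sqrt t$ [20]. Here this is at most $d/100$.

By Markov's inequality, (14) holds with probability at least $9/10$. Steps 2–4 succeed with probability at least $7/10$, by the proof of Theorem 4. The operation count can be read off the algorithm. $\square$

## 4. EXAMPLES LIMITING POSSIBLE IMPROVEMENTS

### 4.1. The exceptional set and the logarithms

**Proposition 2**
Let $1\le q\le m\le d/2$. There are a model of degree $q+1$ and a design $w$ with the following property. For every design $w'$ with fewer than $\frac d4\binom mq$ support points, the inequality $M_{w'}\succeq\frac12M_w$ fails with prior probability at least $(8m)^{-qm}$.

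*Proof*
Put $z_l=(1+\theta_l)/2$, $R=\binom mq$ and $d'=d-m$. The conditions are the pairs $(\alpha,j)$ with $\alpha\subset\{1,\dots,m\}$, $|\alpha|=q$ and $m<j\le d$. Let
$$g(\theta,(\alpha,j))=\theta_j\prod_{l\in\alpha}z_l,$$
and let $w$ be uniform.

More than $d'/2$ indices $j$ have a pair missing from the support of $w'$. Fewer than $d'/2$ indices carry total weight above $2/d'$. Hence some $j$ has a missing pair $(\alpha,j)$ and total weight at most $2/d'$.

Let $\eta=2^{-q-2}R^{-1/2}$. Consider the event that $z_l\ge\frac12$ for $l\in\alpha$ and $z_l\le\eta$ for the other $l\le m$. It has probability at least $\eta^m\ge(8m)^{-qm}$. On this event,
$$(M_{w'})_{jj}\le\frac{2\eta^2}{d'}<\frac{4^{-q}}{2Rd'}\le\tfrac12(M_w)_{jj}.\qquad\square$$

Taking $m=\lfloor d/2\rfloor$ shows that order $d^{q+1}$ points are needed when $\delta=0$. For sufficiently small $\delta\ge e^{-d}$, take $m=\lfloor\log(1/\delta)/(2q\log\log(1/\delta))\rfloor$. Then at least
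$$c_q\,d\,\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)^q$$
points are needed, with $c_q>0$. The exponent $q+1$ in Theorem 4 therefore cannot be lowered below $q$.

Smoothness alone cannot replace the degree bound. Let $d=1$, and let $g(\cdot,\xi)$ be a bump function on the $\xi$-th of $N$ equal subintervals. Each omitted condition then leaves $M_{w'}=0$ on a set of probability $1/N$.

### 4.2. The cost of not knowing the noise level

**Proposition 3**
For even $d$, there is a linear model in which every design loses at least $d/15$ nats against the optimal design for some $s$.

*Proof*
Let $d=2k$. Take $g(\theta,j)=\theta_j$ for $j\le k$ and $g(\theta,j)=\eta\theta_j$ for $j>k$. The function $i(t)=I(\theta_1;\sqrt t\,\theta_1+Z)$ is increasing and concave, and $i(t)\le t/6$. As $t\to\infty$, it equals $\frac12\log t+\text{const}+o(1)$.

A design with total weight $a$ on the first $k$ conditions has
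$$I_s\le k\,i(sa/k)+k\,i(s\eta^2(1-a)/k),$$
with equality when the weights are equal within each group.

If $a\le\frac34$, take $s=1/\eta$ and compare with $a=1$. The loss is at least $\frac k2\log\frac43-o(1)$ as $\eta\to0$, uniformly in $a$. If $a>\frac34$, let $s\to\infty$ and compare with $a=\frac12$. The limiting loss is at least $-\frac k2\log(4a(1-a))\ge\frac k2\log\frac43$. Since $\frac14\log\frac43>\frac1{15}$, a small $\eta$ gives the claim. $\square$

## 5. CONCLUSION

For polynomial surrogates of fixed degree with a uniform prior on a box, a number of experiments almost linear in the effective dimension reproduces the regularized information matrix of any design at most parameter values. Under independent Gaussian noise, a number of runs almost linear in $d$ is enough for one design to come within a bounded number of nats per parameter of the non-adaptive optimum at all noise levels. For a finite candidate set, this design can be computed from prior samples of the Jacobian.

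These results describe scaling with the number of parameters. Their constants are too large to be useful for the two-parameter study in [6], and they do not account for the error of the surrogate. The best exponent of the logarithm in Theorem 4 lies between $q$ and $q+1$. We do not know whether the loss $\varepsilon d$ of Corollary 1 can also be achieved for the exact information gain with almost linearly many runs.
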